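# The Exact Worst-Case Overshoot of the Proximal Gradient Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal gradient norm depends on a parameter $s$. It is known to decrease along the proximal gradient method when $s$ equals the step size $t$, but stopping tests often fix $s$ independently of $t$. We show that the norm can increase as soon as $s>t$. On convex problems with an $L$-smooth part, however, it never increases by more than a factor $C(sL)$, whatever the step size $t\le 2/L$, the dimension and the number of iterations. We find the best such factor in closed form; for example, $C(0^+)=\sqrt2$, $C(1)=5/3$ and $C(2)=1+\sqrt2$. Under strong convexity we also obtain linear rates whose leading constants do not depend on the step size.

**Keywords** proximal gradient method · proximal gradient norm · stopping criterion · exact worst-case bound · Moreau envelope

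**Mathematics Subject Classification** 90C25 · 90C22 · 90C20

## 1 Introduction

The progress of the proximal gradient (PG) method is commonly measured by the norm of the proximal gradient $\mathcal G_s$, where $s>0$ is a parameter. Complementing the exact rates of [1], Zhang and Zhang [2] found the exact worst-case rate for this measure when $s$ is the step size $t$. In particular, $\|\mathcal G_t(x_k)\|$ never increases on convex problems if $t\le2/L$. Their monotonicity theorem was taken up in [3], and rates under Polyak–Łojasiewicz inequalities have since been sharpened in [4, 5].

The choice $s=t$ makes the measure change with the step size. To compare runs, or to stop a method with varying steps, one fixes $s$ instead; the test in [6], for instance, is built on $\mathcal G_1$. This raises a question: *once $\|\mathcal G_s(x_k)\|$ is small, how large can it become again?* The best estimate known to us combines [2] with the classical comparison of two parameters [7, Theorem 10.9]. It reads
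$$\|\mathcal G_s(x_N)\|\le \max\{1,s/t\}\,\|\mathcal G_s(x_0)\|, \tag{1}$$
and its factor is unbounded as $t\to0$.

We prove that the true factor is bounded, and we compute its supremum over all step sizes and all $N$. The upper bound uses the refined descent lemma of [2] to reduce a trajectory of any length to its two endpoints. The lower bound comes from a trajectory that makes a half turn in $\mathbb R^3$. We then treat quadratic programs and strongly convex problems.

## 2 Notations and preliminaries

### 2.1 Notations and definitions

We work in $\mathbb R^n$ with the Euclidean norm and write $d(x,S)$ for the distance from $x$ to $S$. For $0\le\mu\le L$ with $L>0$, we use the following classes:

- $\mathcal S^{1,1}_{\mu,L}(\mathbb R^n)$: the $\mu$-strongly convex functions with $L$-Lipschitz gradient;
- $\mathcal F^{1,1}_L(\mathbb R^n):=\mathcal S^{1,1}_{0,L}(\mathbb R^n)$;
- $\Gamma_0(\mathbb R^n)$: the proper closed convex functions.

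Put $\rho(t):=\max\{|1-Lt|,|1-\mu t|\}$. For $\ell>0$, let $\tau_\ell$ be the positive root of $\tau^2=\ell\tau+1$, and define
$$C(\ell):=\max_{\tau\ge\tau_\ell}R_\ell(\tau),\qquad R_\ell(\tau):=1+\frac{2(\tau-1)}{\tau^2-\ell\tau+1}.$$
We have $2/(R_\ell(\tau)-1)=(\tau-1)+(2-\ell)+(2-\ell)/(\tau-1)$. So the maximizer is $1+\sqrt{2-\ell}$ when this number is real and at least $\tau_\ell$, and it is $\tau_\ell$ otherwise. Hence
$$C(\ell)=\begin{cases}1+\dfrac{2}{2-\ell+2\sqrt{2-\ell}}, & 0<\ell\le\ell_*,\\[3mm] \dfrac{\ell+\sqrt{\ell^2+4}}{2}, & \ell\ge\ell_*.\end{cases} \tag{2}$$
Here $\ell_*=\tau_*-1/\tau_*\approx1.2956$, and $\tau_*\approx1.8393$ is the real root of $\tau^3=\tau^2+\tau+1$.

We will need the bounds
$$C(\ell)\ge\max\Big\{\sqrt2,\ \sqrt{1+\ell^2},\ \tfrac45(1+\ell)\Big\},\qquad (3-\ell)\,C(\ell)^2\ge5\ \text{ if }\ell\le2. \tag{3}$$
The first holds because $C$ increases from $\sqrt2$, $C(\ell)\ge\tau_\ell>\ell$, and $\sqrt{\ell^2+4}\ge(3\ell+8)/5$. For the second, if $\ell\le\frac32$, put $\sigma=\frac52-\ell$. Then $C(\ell)\ge R_\ell(2)=1+1/\sigma$, so $(3-\ell)C(\ell)^2\ge\frac52+\sigma+2/\sigma>5$. If $\frac32\le\ell\le2$, use $C(\ell)\ge\frac45(1+\ell)$ and $(3-\ell)(1+\ell)^2=9+(2-\ell)(\ell^2+\ell-3)\ge9$.

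### 2.2 The proximal gradient algorithm

The problem is to minimize $\varphi:=f+g$, with $f\in\mathcal F^{1,1}_L(\mathbb R^n)$ and $g\in\Gamma_0(\mathbb R^n)$. For $s>0$, set
$$\mathcal T_s(x):=\mathbf{prox}_{sg}(x-s\nabla f(x)),\qquad \mathcal G_s(x):=s^{-1}(x-\mathcal T_s(x)),$$
where $\mathbf{prox}_{sg}=(I+s\partial g)^{-1}$. Thus
$$\mathcal G_s(x)-\nabla f(x)\in\partial g(\mathcal T_s(x)).$$
The PG method with step size $t$ is $x_{k+1}=\mathcal T_t(x_k)$, and we write $x^+=\mathcal T_t(x)$.

Replacing $(f,g,\mu,L,t,s)$ by $(sf,sg,s\mu,sL,t/s,1)$ preserves the iterates and multiplies the measure by $s$. In proofs we may therefore take $s=1$.

### 2.3 Three important lemmas

The first lemma collects known facts.

**Lemma 2.1** Let $f\in\mathcal S^{1,1}_{\mu,L}(\mathbb R^n)$, $g\in\Gamma_0(\mathbb R^n)$ and $s,t>0$. Then:

1. $\|\mathcal G_t(x)\|\le\max\{1,s/t\}\|\mathcal G_s(x)\|$ [7, Theorem 10.9];
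2. $\|\mathcal G_s(x)\|\le d(0,\partial\varphi(x))$ [8, Theorem 3.5];
3. $d(0,\partial\varphi(\mathcal T_t(x)))\le\rho(t)\|\mathcal G_t(x)\|$ [2, Theorem 3.1];
4. $\mathcal T_t$ is $\rho(t)$-Lipschitz (see, e.g., [1]).

Items 1–3 give (1) for $t\le2/L$. The next lemma says that the method can move away from a point only if that point has a large objective value. Its summation argument follows the classical one for the proximal point method [9]; see [10] for related arguments for the PG method.

**Lemma 2.2** Let $0<t\le1/L$, $N\ge1$ and $0<r\le d(0,\partial\varphi(x_N))$. If $\|x_N-u\|>\|x_0-u\|$, then
$$\varphi(u)-\varphi(x_N)\ge r\sqrt{\|x_N-u\|^2-\|x_0-u\|^2}.$$

*Proof* Consider one step, with $G=\mathcal G_t(x)$ and $v=G+\nabla f(x^+)-\nabla f(x)\in\partial\varphi(x^+)$. Convexity and $(1/t)$-smoothness give
$$\begin{aligned}
f(u)&\ge f(x)+\langle\nabla f(x),u-x\rangle,\\
f(x)&\ge f(x^+)+\langle\nabla f(x^+),x-x^+\rangle+\tfrac t2\|v-G\|^2,\\
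g(u)&\ge g(x^+)+\langle G-\nabla f(x),u-x^+\rangle.
\end{aligned}$$
Their sum is $\varphi(u)\ge\varphi(x^+)+\langle G,u-x^+\rangle+\frac t2(\|v\|^2-\|G\|^2)$, that is,
$$2t(\varphi(x^+)-\varphi(u))+t^2\|v\|^2\le\|x-u\|^2-\|x^+-u\|^2. \tag{4}$$
For $u=x$ this is the refined descent inequality of [2], namely $\varphi(x)-\varphi(x^+)\ge\frac t2(\|G\|^2+\|v\|^2)$.

By Lemma 2.1, $\|G\|\ge r$ and $\|v\|\ge r$ in each of the first $N$ steps. Hence $\varphi(x_k)\ge\varphi(x_N)+(N-k)tr^2$ for $k\le N$. Summing (4) and writing $T=Nt$, we get
$$2T(\varphi(u)-\varphi(x_N))\ge T^2r^2+\|x_N-u\|^2-\|x_0-u\|^2.$$
The arithmetic–geometric mean inequality gives the claim. ∎

The last lemma supplies the worst-case trajectories. The idea of turning a trajectory with almost no loss of norm goes back to the counterexamples of Baillon [11] and Hundal [12].

**Lemma 2.3** Let $a=(\beta,-1,0)$ and $p=(\beta,1,0)$ with $\beta\in\mathbb R$. Let $f\in\mathcal F^{1,1}_L(\mathbb R^3)$, let $g_0$ be convex and Lipschitz on $\mathbb R^3$, and let $\varepsilon>0$. There exist $t\in(0,\varepsilon)$, $N$, and a finite convex polyhedral function $\psi\ge0$ such that:

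- $\psi$ vanishes on the half-plane $\Pi=\{u:u_2\ge0,\ u_3=0\}$;
- the PG method with $g=g_0+\psi/t$ and $x_0=a$ satisfies $\|x_N-p\|<\varepsilon$.

*Proof* Take an integer $J\ge3$, put $\alpha=\pi/J$, and define, for $0\le j\le J$,
$$z_j=(\beta,\,-\cos^j\!\alpha\,\cos j\alpha,\ \cos^j\!\alpha\,\sin j\alpha),\qquad H_j=\{u:u_2\sin j\alpha+u_3\cos j\alpha\ge0\}.$$
Then $z_0=a$, and $z_J\to p$ as $J\to\infty$. For $j\ge1$, the point $z_j$ is the projection of $z_{j-1}$ onto $H_j$. Moreover, $H_j$ contains $\Pi$ and $z_j,\dots,z_J$.

Divide $[z_{j-1},z_j]$ into $n_j=J^{3j}$ equal steps, of length $\varepsilon_j\le1/n_j$. Set
$$\psi_j=\sum_{i=1}^j\varepsilon_i\,d(\cdot,H_i),\qquad \psi=\psi_J,\qquad N=\sum_{j=1}^Jn_j.$$
If $u\to u'$ is a step on the $j$-th segment, then $u-u'\in\varepsilon_j\partial d(\cdot,H_j)(u')$, and $u'\in H_i$ for $i<j$. So $u'=\mathbf{prox}_{\psi_j}(u)$.

Adding a $K$-Lipschitz convex function moves a proximal point by at most $K$, and proximal maps are nonexpansive. Therefore
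$$\|\mathbf{prox}_\psi^N(a)-z_J\|\le\sum_{j<i}n_j\varepsilon_i\le1/J.$$
Fix $J$ so large that $\|\mathbf{prox}_\psi^N(a)-p\|<\varepsilon$. As $t\to0$, the PG map $u\mapsto\mathbf{prox}_{tg_0+\psi}(u-t\nabla f(u))$ converges locally uniformly to $\mathbf{prox}_\psi$. Since $N$ is fixed, every sufficiently small $t$ works. ∎

## 3 Main result and implications

We first determine the exact overshoot, and then turn to monotonicity, quadratic programs and linear rates.

### 3.1 Main result

**Theorem 3.1** Let $f\in\mathcal F^{1,1}_L(\mathbb R^n)$, $g\in\Gamma_0(\mathbb R^n)$, $s>0$ and $0<t\le2/L$. For every $x_0$ and every $N$,
$$\|\mathcal G_s(x_N)\|\le C(sL)\,\|\mathcal G_s(x_0)\|, \tag{5}$$
with $C$ given by (2). For every $s$ and $L$, no smaller constant is valid for all $t$ and $N$, even if $n=3$, $f$ is quadratic, and $g$ is finite and polyhedral.

*Proof* Take $s=1$ and write $C=C(L)$. If $t\ge1/L$, then (5) follows from (1) and (3). The cases $N=0$ and $\mathcal G_1(x_0)=0$ are trivial. So let $t<1/L$, $N\ge1$ and $\mathcal G_1(x_0)\ne0$.

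*Step 1: normalization.* We may translate the space, replace $f,g$ by $\sigma^{-2}f(\sigma\,\cdot),\sigma^{-2}g(\sigma\,\cdot)$, move a linear function from $f$ to $g$, and add constants. Thus we may assume
$$x_0=a,\quad\|a\|=1,\quad\mathcal T_1(a)=0,\quad\nabla f(a)=0,\quad f(a)=g(0)=0.$$
Put
$$p=x_N,\quad q=\mathcal T_1(p),\quad c=p-q,\quad r=\|c\|,\quad m=\nabla f(p)/L.$$
We must show $r\le C$. **Suppose that $r>C$.** We use the abbreviations
$$w=\tfrac12(p+a),\quad\delta=\tfrac12(p-a),\quad\nu=\delta-m,\quad b=a+Lm,\quad\gamma=c-b.$$
Then $a\in\partial g(0)$ and $a+\gamma\in\partial g(q)$. Cocoercivity of $\nabla f$ and monotonicity of $\partial g$ give
$$\|\nu\|\le\|\delta\|,\qquad M:=\langle\gamma,q\rangle=\langle(2-L)\delta+L\nu-q,\,q\rangle\ge0. \tag{6}$$
We also record that
$$\|b\|^2+2\langle\gamma,c\rangle=r^2+\|\gamma\|^2\ge r^2. \tag{7}$$

*Step 2: objective values on the segment $[0,q]$.* For $\lambda\in[0,1]$, let
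$$\Delta(\lambda)=\varphi(p)-\varphi(\lambda q),\qquad F(\lambda)=\|p-\lambda q\|^2-\|a-\lambda q\|^2=4\langle\delta,w-\lambda q\rangle.$$
Since $r\le d(0,\partial\varphi(p))$, Lemma 2.2 shows that
$$F(\lambda)>0\quad\Longrightarrow\quad\Delta(\lambda)\le-r\sqrt{F(\lambda)}. \tag{8}$$
In the other direction, we claim that for $0\le\lambda\le\omega\le1$ and $0\le\theta\le1$,
$$\Delta(\lambda)\ge\langle a,p-\lambda q\rangle+\omega\langle\gamma,c\rangle+\tfrac L2\|m\|^2-\tfrac L2\|a+\theta(\delta+\nu)-\lambda q\|^2. \tag{9}$$
Indeed, $\tilde g=g-\langle a,\cdot\rangle$ is nonnegative, vanishes at $0$, and has the subgradient $\gamma$ at $q$. Hence
$$\tilde g(p)\ge\omega\tilde g(p)\ge\omega\tilde g(q)+\omega\langle\gamma,c\rangle\ge\tilde g(\lambda q)+\omega\langle\gamma,c\rangle.$$
Next, let $E=f(p)-\frac L2\|m\|^2$. For every $z$, smoothness gives
$$f(a+z)\le\tfrac L2\|z\|^2,\qquad f(p-m+z)\le E+\tfrac L2\|z\|^2.$$
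As $f\ge0$, we have $E\ge0$. Since $p-m=a+\delta+\nu$, convexity yields $f(a+\theta(\delta+\nu)+z)\le E+\frac L2\|z\|^2$. Choosing $z$ so that the argument is $\lambda q$ proves (9). For $\theta=1$, inequality (9) reads
$$\Delta(\lambda)\ge\langle b,p-\lambda q\rangle+\omega\langle\gamma,c\rangle-\tfrac L2\|p-\lambda q\|^2. \tag{10}$$

*Step 3: $\|p\|\le1$.* Otherwise $F(0)=\|p\|^2-1=X^2$ with $X>0$. Use (9) with $\lambda=\theta=0$ and $\omega=1/r$. Since $1+L\le\frac54r$ by (3),
$$\Delta(0)\ge-\|p\|+(r-1-L\|m\|)+\tfrac L2\|m\|^2-\tfrac L2\ge-\|p\|+r-1-L\ge-\|p\|-\tfrac r4.$$
By (8), $r(X-\frac14)\le\sqrt{1+X^2}$. As $r>\sqrt2$, this fails at $X=\frac85$, and hence for all larger $X$. So $X<\frac85$.

We now show that
$$2\Delta(0)\ge-(1+L)X^2. \tag{11}$$
Together with (8), this gives $X\ge2r/(1+L)\ge\frac85$, a contradiction.

Suppose first that $L\le2$. Put $\kappa=1-L/2\ge0$ and
$$B=\|p-a\|^2-\|p-c\|^2-\kappa\|c-a\|^2.$$
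By (6),
$$B=2M+2L\big(\|\delta\|^2-\|\nu\|^2+\|\nu-\tfrac12q\|^2\big)\ge2M\ge0.$$
Inequality (10) with $\lambda=0$ and $\omega=1$ now gives
$$\begin{aligned}
2\Delta(0)&\ge2\langle c,p\rangle-L\|p\|^2-2M\\
&\ge2\langle c,p\rangle-L\|p\|^2-(1+\kappa)B\\
&=(3-L)r^2-5-(1+L)X^2+\|(1+\kappa)a+p-\kappa c\|^2,
\end{aligned}$$
and (11) follows from (3).

Suppose next that $L>2$. Use (9) with $\lambda=0$ and $\theta=\omega=1/L$. Since $p-\delta-\nu=a+m$, we get
$$2L\Delta(0)\ge\|b\|^2+2\langle\gamma,c\rangle-(L-1)^2-\|\delta+\nu\|^2.$$
Here $\|\delta+\nu\|^2\le\|p-a\|^2\le4+2X^2$, while $r^2-(L-1)^2\ge2L>4$ by (3). By (7), $\Delta(0)\ge-X^2/L$, which implies (11).

*Step 4: the case $L\le\ell_*$.* Let $\tau=1+\sqrt{2-L}$, so that $L=1+2\tau-\tau^2$ and $C=(\tau^2+1)/(\tau^2-1)$. Substituting $a=p-2\delta$, $c=p-q$ and the expression (6) for $M$, one checks the identity
$$\begin{aligned}
\frac{\tau\|a\|^2}{\tau+1}+\frac{\|p\|^2}{\tau-1}-\frac{r^2}{C}
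={}&\frac{\tau+1}{\tau}M+L\big(\|\delta\|^2-\|\nu\|^2\big)+L\Big\|\nu-\frac{\tau+1}{2\tau}q\Big\|^2\\
&+\frac1{\tau^4-1}\Big\|(\tau-1)(\tau^2+1)\delta-2\tau p-\frac{(\tau^2-1)^2}{2\tau}q\Big\|^2.
\end{aligned}$$
The right side is nonnegative by (6). By Step 3, $r^2/C\le\frac\tau{\tau+1}+\frac1{\tau-1}=C$, contrary to $r>C$.

*Step 5: the case $L>\ell_*$.* Let $\tau=C$. Then $\tau L=\tau^2-1$, $\tau>\tau_*$ and $\tau>L>1$. Put
$$\lambda_0=\frac{\tau+1-2\tau/L}{\tau^2+1}=\frac{\tau^3-\tau^2-\tau-1}{\tau^4-1},\qquad\lambda_1=\frac1{\tau+1}.$$
These satisfy $0<\lambda_0<\frac{\tau^2-1}{\tau^2+1}\lambda_1$. Substituting $a=w-\delta$ and $c=w+\delta-q$, one checks the identity
$$\tau^2\|a\|^2-r^2+\frac{\tau^2+1}2F(\lambda_0)=\frac{2\tau}LM+\tau L\Big(\|\delta\|^2-\|\nu\|^2+\Big\|\nu-\frac qL\Big\|^2+\Big\|w+\frac q{\tau L}\Big\|^2\Big).$$
The vectors in the last two squares add up to $\xi:=w+\nu-\lambda_1q$. Since $r>\tau$, it follows that
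$$(\tau^2+1)F(\lambda_0)>(\tau^2-1)\|\xi\|^2.$$
The function $F$ is affine and $F(0)\le0$, so
$$F(\lambda_1)\ge\frac{\lambda_1}{\lambda_0}F(\lambda_0)>\|\xi\|^2.$$

Write $Y=\sqrt{F(\lambda_1)}>0$, and note that $L(p-\lambda_1q)-b=L\xi-a$. Apply (8), then (10) with $\lambda=\lambda_1$ and $\omega=1/L$, and then (7):
$$-2LrY\ge2L\Delta(\lambda_1)\ge\|b\|^2+2\langle\gamma,c\rangle-\|L\xi-a\|^2\ge r^2-(LY+1)^2.$$
Thus $(LY+1-r)^2\ge2r(r-1)$. Since $LY+1-r>1-r>-\sqrt{2r(r-1)}$, we obtain
$$LY+1-r\ge\sqrt{2r(r-1)}>\sqrt{2\tau(\tau-1)}. \tag{12}$$

On the other hand, Step 3 gives $\|\delta\|\le1$ and $\|q\|\le r+1$. Hence
$$Y^2=F(0)-4\lambda_1\langle\delta,q\rangle\le4\,\frac{r+1}{\tau+1},\qquad\text{so}\qquad Y\le1+\frac{r+1}{\tau+1}=2+\frac{r-\tau}{\tau+1}.$$
Therefore
$$LY+1-r\le2L+1-\tau=\frac{(\tau+2)(\tau-1)}\tau\le\sqrt{2\tau(\tau-1)}.$$
The last inequality holds because $2\tau^3-(\tau+2)^2(\tau-1)=(\tau-2)^2(\tau+1)\ge0$. This contradicts (12), and (5) is proved.

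*Step 6: sharpness.* We drop the normalization $\|a\|=1$. Fix $\tau\ge\tau_L$ and let $D=\tau^2-L\tau+1\ge2$. In $\mathbb R^3$, define
$$\delta=(0,1,0),\qquad w=\Big(\frac{\sqrt{D-1}}\tau,0,0\Big),\qquad\nu=\frac{(-2\sqrt{D-1},\,D-2,\,0)}D,\qquad q=\frac{2(D+L-2)}D\,\nu.$$
Put $a=w-\delta$, $p=w+\delta$, $m=\delta-\nu$ and $\gamma=p-q-a-Lm$. Then $\|\nu\|=1$, $\langle\gamma,q\rangle=0$, and $q$ lies in the half-plane $\Pi$ of Lemma 2.3. Also $\|a\|^2=\|p\|^2=(2\tau-L)/\tau$ and $\langle p,\nu\rangle=(D-2-2\tau+2L)/D$. It follows that
$$\frac{\|p-q\|^2}{\|a\|^2}=1+\frac{4\tau(D+L-2)}{D^2}=R_L(\tau)^2.$$
Take
$$f(u)=\frac L{2\|m\|^2}\langle m,u-a\rangle^2,\qquad g_0(u)=\langle a,u\rangle+\max\{0,\langle\gamma,u\rangle\}. \tag{13}$$
Then $\nabla f(a)=0$, $\nabla f(p)=Lm$, $a\in\partial g_0(0)$ and $a+\gamma\in\partial g_0(q)$.

Let $g=g_0+\psi/t$ be given by Lemma 2.3. Both $0$ and $q$ minimize $\psi$, so the two subgradient relations also hold for $g$. Thus $\mathcal G_1(a)=a$ and $\mathcal G_1(p)=p-q$. The map $\mathcal G_1$ is $(2+L)$-Lipschitz for every $g$, so
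$$\|\mathcal G_1(x_N)\|\ge R_L(\tau)\|\mathcal G_1(x_0)\|-(2+L)\varepsilon.$$
Let $\varepsilon\to0$ and maximize over $\tau$. ∎

**Remark 3.1** Restarting the method at each iterate gives
$$\|\mathcal G_s(x_N)\|\le C(sL)\min_{k\le N}\|\mathcal G_s(x_k)\|.$$
So once an iterate meets the tolerance $\varepsilon/C(sL)$, every later iterate meets the tolerance $\varepsilon$. The same holds for arbitrary variable steps $t_k\in(0,1/L]$, because the proof of Lemma 2.2 goes through with $T=\sum_kt_k$.

**Remark 3.2** Estimate (5) improves (1) exactly when $t<s/C(sL)$, and our extremal examples have $t\to0$. For each fixed $t\le2/L$, the constant is still optimal up to a factor $1+\sqrt2$. To see this, let $g$ be the indicator of $\mathbb R\times\{0\}$, let $f(u)=\frac L4(u_1+u_2-1)^2$, and let $x_0=(0,1)$. Then $x_1=0$, $\|\mathcal G_s(x_0)\|=1/s$ and $\|\mathcal G_s(x_1)\|=L/2$. So the worst ratio is at least $\max\{1,sL/2\}\ge C(sL)/(1+\sqrt2)$.

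**Remark 3.3** The identities in Steps 4 and 5 are certificates of the kind used in performance estimation [1]. A performance estimation problem grows with $N$. Here Lemma 2.2 leaves only the four vectors $a,p,q,m$, for every $N$.

### 3.2 Implications and related results

We first show that the parameter $s=t$ of [2] is the largest one for which monotonicity holds.

**Proposition 3.1** Let $n\ge2$ and $0<t\le2/L$. The inequality $\|\mathcal G_s(x^+)\|\le\|\mathcal G_s(x)\|$ holds for all $f\in\mathcal F^{1,1}_L(\mathbb R^n)$, $g\in\Gamma_0(\mathbb R^n)$ and $x$ if and only if $s\le t$.

*Proof* Sufficiency is (1). For necessity, let $t<s=1$ and $f=0$. Take $a=(1,0)$, $v=(\varepsilon,\varepsilon)$ and $p=a-t(a+v)$, with $\varepsilon>0$ so small that $\langle v,p\rangle>0$.

The vector $p-a$ is not parallel to $a$. So the circle $\{\gamma:\langle\gamma,p-a-\gamma\rangle=0\}$ contains arbitrarily short vectors with $\langle\gamma,a\rangle>0$. For such a $\gamma$, put $c=a+\gamma$ and $q=p-c$. Then $\langle\gamma,q\rangle=0$, and if $\gamma$ is short enough,
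$$0<\langle\gamma,c\rangle=\langle\gamma,p\rangle<\min\{\langle v,p\rangle,\langle v,c\rangle\}.$$
Hence the function
$$g(u)=\langle a,u\rangle+\max\{0,\ \langle\gamma,u\rangle,\ \langle\gamma,p\rangle+\langle v,u-p\rangle\}$$
satisfies $a\in\partial g(0)$, $c\in\partial g(q)$ and $a+v\in\partial g(p)$. It follows that $a^+=p$, $\mathcal G_1(a)=a$ and $\mathcal G_1(p)=c$. Finally, $\|c\|>\|a\|$. ∎

The constant does not improve for the projected gradient method, even from a feasible start.

**Corollary 3.1** The constant $C(sL)$ remains optimal when $f$ is a convex quadratic on $\mathbb R^4$, $g$ is the indicator of a polyhedron, and $x_0$ is feasible.

*Proof* Take an example $(f,g,t,N,x_0)$ from Theorem 3.1. For $\varepsilon>0$, consider minimizing $f(u)+\zeta/\varepsilon$ over the polyhedron $Q=\{(u,\zeta):\zeta\ge\varepsilon g(u)\}$.

Let $\sigma\in\{s,t\}$ and $u'=\mathcal T_\sigma(u)$. The vector $(u-\sigma\nabla f(u)-u',\,-\sigma/\varepsilon)$ is normal to $Q$ at $(u',\varepsilon g(u'))$. By nonexpansiveness, the projected gradient step of size $\sigma$ sends $(u,\zeta)$ to within $|\zeta-\varepsilon g(u')|$ of this point.

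Start at $(x_0,\varepsilon g(x_0))$ and let $\varepsilon\to0$. By induction, the $k$-th iterate tends to $(x_k,0)$, and its proximal gradient tends to $(\mathcal G_s(x_k),0)$. ∎

For linear rates we run a second PG sequence $y_k$ from a point $y_0$ at which $\partial\varphi$ is nonempty. This kind of comparison is familiar from the theory of monotone operators [13]. By Lemma 2.1, there is $v\in\partial\varphi(y_N)$ such that
$$\|x_N-y_N\|\le\rho(t)^N\|x_0-y_0\|,\qquad\|v\|\le\rho(t)^N\,d(0,\partial\varphi(y_0)). \tag{14}$$

**Proposition 3.2** Let $f\in\mathcal S^{1,1}_{\mu,L}(\mathbb R^n)$, $g\in\Gamma_0(\mathbb R^n)$ and $s,t>0$. Then
$$\|\mathcal G_s(x_N)\|\le\sqrt{1+(\rho(s)+sL)^2}\;\rho(t)^N\|\mathcal G_s(x_0)\|\le2C(sL)\,\rho(t)^N\|\mathcal G_s(x_0)\|.$$

*Proof* Take $s=1$ and $y_0=\mathcal T_1(x_0)$. Put
$$K=\rho(t)^N\|\mathcal G_1(x_0)\|,\quad p=x_N-y_N,\quad c=\mathcal G_1(x_N),\quad b=v+\nabla f(x_N)-\nabla f(y_N).$$
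By (14) and Lemma 2.1, $\|p\|\le K$ and $\|b\|\le(\rho(1)+L)K$. Monotonicity of $\partial g$ at $x_N-c$ and $y_N$ gives
$$0\le2\langle c-b,p-c\rangle=\|p\|^2+\|b\|^2-\|c\|^2-\|p+b-c\|^2.$$
This proves the first inequality. The second follows from $\rho(1)\le\max\{1,L-1\}$ and (3). ∎

**Remark 3.4** Lemma 2.1 alone gives the leading constant $\max\{1,s/t\}$. By Theorem 3.1, the constant in Proposition 3.2 is within a factor $2$ of the best one that is independent of $t$ and $\mu$. We have not determined the exact constant for a given $\mu>0$.

For the gradient of the Moreau envelope,
$$\mathcal M_s(x):=s^{-1}(x-\mathbf{prox}_{s\varphi}(x)),$$
which serves as the stationarity measure in [14], the exact constant can be found for every $\mu$.

**Proposition 3.3** Let $f\in\mathcal S^{1,1}_{\mu,L}(\mathbb R^n)$, $g\in\Gamma_0(\mathbb R^n)$ and $s,t>0$. Then
$$\|\mathcal M_s(x_N)\|\le\sqrt{\frac{2+2s\mu}{1+2s\mu}}\;\rho(t)^N\,\|\mathcal M_s(x_0)\|.$$
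For every $s$, $\mu$, $L$ and $n\ge3$, no smaller leading constant is valid for all $t\le2/L$ and all $N$.

*Proof* Take $s=1$, $y_0=\mathbf{prox}_\varphi(x_0)$ and $\theta=1/(2+2\mu)$. By (14), both $p=x_N-y_N$ and $v$ have norm at most $K=\rho(t)^N\|\mathcal M_1(x_0)\|$.

Let $c=\mathcal M_1(x_N)$ and $q=p-c$. Strong monotonicity of $\partial\varphi$ gives $\langle c-v,q\rangle\ge\mu\|q\|^2$, that is, $\|q-\theta(p-v)\|\le\theta\|p-v\|$. Put $A=(1-\theta)p+\theta v$. By the Cauchy–Schwarz inequality,
$$\|c\|^2\le\big(\|A\|+\theta\|p-v\|\big)^2\le\frac{\|A\|^2+\theta(1-\theta)\|p-v\|^2}{1-\theta}=\frac{(1-\theta)\|p\|^2+\theta\|v\|^2}{1-\theta}\le\frac{K^2}{1-\theta}.$$
This is the stated bound.

For sharpness, let $\beta=\sqrt{3-4\theta}$ and take
$$a=(\beta,-1,0),\quad p=(\beta,1,0),\quad c=\frac{(\beta,\,1-2\theta,\,0)}{1-\theta},\quad q=p-c,\quad\gamma=p-a-(1+\mu)q.$$
Then $\|a\|^2=4(1-\theta)$ and $\|c\|=2$. Also $q-\theta(p-a)=-\theta c$ has norm $\theta\|p-a\|$. This gives $\langle\gamma,q\rangle=0$, and hence $q\in\Pi$.

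Apply Lemma 2.3 with $f=\frac\mu2\|\cdot\|^2$ and $g_0$ as in (13). Then $\mathcal M_1(a)=a$ and $\mathcal M_1(p)=c$. The map $\mathcal M_1$ is nonexpansive, and $\rho(t)\le1$ for small $t$. Letting $\varepsilon\to0$ shows that the constant is at least $\|c\|/\|a\|=(1-\theta)^{-1/2}$. ∎
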